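# The Exact Accuracy of Small-Memory Algorithms for the Latent Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows and columns of a latent block model can be classified from the marginals of the matrix, in one pass and with little memory. This paper determines the best accuracy that any algorithm with such resources can reach, in the regime where a positive fraction of errors is unavoidable. For all numbers of classes, proportions and contrasts, the optimal accuracy with $p$ passes over a randomly ordered $n\times d$ matrix and $o(nd)$ bits of memory is given by the value at time $p$ of an explicit delay equation. A linear-time algorithm approaches it. When the marginals are distinct, and outside countably many signal strengths, the accuracy of message passing cannot be exceeded as long as passes times memory is $o(nd)$. When they are tied, nothing beats guessing below the Kesten–Stigum threshold, although an algorithm that stores the matrix may classify almost every row. The last two limits also apply to any $o(nd/\log n)$ adaptively chosen weighted sums of cells. No conjecture is used and computing time is not restricted.

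**Keywords:** Latent Block Model · Streaming algorithms · Message passing · Statistical–computational gap

## 1 Introduction

Co-clustering looks for a partition of the rows and a partition of the columns of a matrix such that the resulting blocks are homogeneous. Its standard probabilistic form is the Latent Block Model (LBM) [11]. The model is usually fitted by variational or stochastic versions of EM [11, 13], and its likelihood theory is well understood when the parameter is fixed and the matrix grows [5, 18].

Following [7], Brault and Channarond [4] showed that iterations are not needed in that regime. If the classes have distinct expected marginals, their *Largest Gaps* algorithm recovers all the labels from the row and column sums. These sums require one pass over the data and $n+d$ counters. This raises the question of what such a cheap procedure can achieve when the blocks are less contrasted and the marginals no longer separate the classes.

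Without any constraint on resources, the limits of low-rank estimation in this harder regime are described in [16, 20]. Efficient algorithms are predicted to stop earlier, at the fixed point reached by approximate message passing (AMP) [8, 16]. In closely related models, this prediction has been proved for algorithms of a prescribed form: first-order methods with a bounded number of iterations [6], and low-degree polynomials [21, 22]. Lower bounds are also known for memory-limited algorithms in tensor PCA and planted detection problems [9, 10], and for the number of rounds of linear measurements in matrix recovery [12]. They give orders of magnitude of the resources and do not identify the attainable accuracy. Streaming algorithms for block models and mini-batch versions of AMP are studied in [23] and [17].

In this article, we compute the attainable accuracy exactly. After describing the model (Section 2), we give an algorithm based on reweighted marginals (Section 3) and state two assumptions on the marginals (Section 4). We then prove that the algorithm is optimal for every fixed number of passes, and that the AMP fixed point is the limit when the number of passes grows (Section 5). To our knowledge, this is the first proof of the AMP prediction against algorithms restricted only by their memory and their number of passes. The proofs are in Appendices A, B and C.

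A second aim is to show that the limitation is real. Section 6 gives models in which cheap algorithms classify at chance level while almost all the labels can be found from the full matrix. Section 7 discusses the scope of the results.

## 2 Notations and model

The data form a binary $n\times d$ matrix $X$, where $n\to\infty$ and $d/n\to\gamma\in(0,\infty)$. The row labels $z_i\in\{e_1,\dots,e_g\}$ and column labels $w_j\in\{e_1,\dots,e_m\}$ are independent indicator vectors, with positive proportions $\pi$ and $\rho$. They are the rows of two matrices $\mathbf z$ and $\mathbf w$, and we put $\omega=(\mathbf z,\mathbf w)$. Given $\omega$, the $X_{ij}$ are independent Bernoulli variables with means $z_i^T\alpha w_j$, where
$$
\alpha_{kk'}=a+\sqrt{a(1-a)}\,\frac{A_{kk'}}{\sqrt n}.
$$
The density $a\in(0,1)$, the real $g\times m$ contrast matrix $A$ and the proportions are fixed and known. The standardized entries $Y_{ij}=(X_{ij}-a)/\sqrt{a(1-a)}$ are bounded. Given $\omega$, they have mean $z_i^TAw_j/\sqrt n$ and variance $1+O(n^{-1/2})$.

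Two kinds of algorithms are considered. Both may be randomized, and their computing time is unlimited.

* A **streaming algorithm** reads the triples $(i,j,X_{ij})$ in a uniformly random order, the same in each of its $p$ passes. It keeps at most $s$ bits between two cells and computes its output from its final memory. Its random bits are not counted in $s$.
* A **sum algorithm** sees $X$ only through $q$ sums $\sum_{i,j}B_{ij}X_{ij}$. Each matrix $B$ may depend on the previous answers, and has integer entries bounded by a fixed power of $n$.

An algorithm is called **cheap** if $ps=o(nd)$ in the first case, or $q\log n=o(nd)$ in the second. The classification step of *Largest Gaps* is cheap in both senses. An iteration of variational EM, block Gibbs sampling or the power method, with weights on $O(\log n)$ bits, uses $O(n)$ sums. These methods are therefore cheap for up to $o(n/\log n)$ iterations.

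We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\mathrm{Id}$ for identity matrices, and $\preceq$ for the order of symmetric matrices. A **state** is a pair $S=(R,C)$ of positive semidefinite matrices of sizes $g$ and $m$. States are added and compared componentwise.

## 3 Algorithm *Cyclic Marginals*

### 3.1 Main ideas

For $R\succeq0$, the *Gaussian experiment* $R$ consists in drawing a label $z$ from $\pi$ and observing $H\sim\mathcal N(Rz,R)$. The posterior distribution of $z$ is the vector $U_R=u_R(H)$, where
$$
u_R(h)_k\ \propto\ \pi_k\exp(h_k-R_{kk}/2).
$$
Put
$$
\Psi_\pi(R)=\mathbb E\big[U_RU_R^T\big],\qquad \mathrm{Acc}_\pi(R)=\mathbb E\max_k\,(U_R)_k .
$$
The corresponding objects for the columns are $v_C$, $\Psi_\rho(C)$ and $\mathrm{Acc}_\rho(C)$.

Suppose that each column comes with a posterior $v_j$ from the experiment $C$, obtained without reading row $i$. The weighted marginal $n^{-1/2}\sum_jY_{ij}Av_j$ is then asymptotically an observation from the experiment $\gamma A\Psi_\rho(C)A^T$. This leads to the state evolution map of AMP [16], together with an upper bound for it:
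$$
F(R,C)=\big(\gamma A\Psi_\rho(C)A^T,\ A^T\Psi_\pi(R)A\big),\qquad \bar F=(\gamma AA^T,\ A^TA).
$$
With $\tau=A\rho$ and $\xi=A^T\pi$, we have $F(0)=(\gamma\tau\tau^T,\xi\xi^T)$. This is the state provided by the ordinary marginals.

In a stream, the weights can be improved during the reading. Each cell then contributes with the weights that were available when it was last read. If time $x$ is measured in passes, the state should satisfy
$$
S(x)=\int_{\max(x-1,0)}^{x}F\big(S(x')\big)\,dx'. \tag{1}
$$

**Lemma 1 (State evolution).**

(a) *For convex $\psi$, the quantity $\mathbb E\psi(U_R)$ is nondecreasing in $R$. The map $F$ is nondecreasing and Lipschitz, $0\preceq F\preceq\bar F$, and $\mathrm{Acc}_\pi$ and $\mathrm{Acc}_\rho$ are continuous.*

(b) *Equation (1) has a unique continuous solution $S(x)=(R(x),C(x))$. It increases, as $x\to\infty$, to the smallest fixed point $S_\infty$ of $F$.*

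The proof is in Appendix B. The state $S_\infty$ is also the limit of the iterates of $F$ from $0$, that is, the AMP fixed point.

### 3.2 Algorithm

Fix an integer $K$ and define the windows
$$
W(\ell)=\{\max(1,\ell-K+1),\dots,\ell\},\qquad W^-(\ell)=W(\ell)\setminus\{\ell\}.
$$
The states $\tilde S_\ell=(\tilde R_\ell,\tilde C_\ell)=K^{-1}\sum_{\ell'\in W^-(\ell)}F(\tilde S_{\ell'})$ are computed in advance.

**Algorithm 1 (Cyclic Marginals).**

1. Cut the stream into $K$ consecutive segments, with multinomial lengths of parameters $(nd;1/K,\dots,1/K)$.
2. For $\ell=1,\dots,pK$, form $H_i^\ell=\sum_{\ell'\in W^-(\ell)}h_i^{\ell'}$ and $\check H_j^\ell=\sum_{\ell'\in W^-(\ell)}\check h_j^{\ell'}$. Read segment $\ell \bmod K$ and accumulate, over its cells,
$$
h_i^\ell=\frac1{\sqrt n}\sum_jY_{ij}\,A\,v_{\tilde C_\ell}(\check H_j^\ell),\qquad
\check h_j^\ell=\frac1{\sqrt n}\sum_iY_{ij}\,A^Tu_{\tilde R_\ell}(H_i^\ell).
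$$
3. With $\ell=pK+1$, assign row $i$ to the largest coordinate of $u_{\tilde R_\ell}(H_i^\ell)$. Treat the columns in the same way.

In the version that we analyze, the maps $u$ and $v$ of step 2 are replaced by polynomial approximations, and step 3 by a continuous randomized rule. Both are specified in Appendix B.

**Complexity.** Each pass takes $O(nd)$ arithmetic operations. A bounded number of polynomial maps is applied to numbers of size $n^{O(1)}$, so $O(\log n)$ bits per number make the rounding errors $o(1)$. The memory is thus $O((n+d)\log n)$ bits, as for the marginals.

## 4 Assumptions on the marginals

The results for a fixed number of passes need no assumption. For a growing number of passes, two cases are singled out.

**Assumption (I).** The coordinates of $\tau$ are distinct, and so are those of $\xi$.

This is the assumption of [4, 13]. It holds for Lebesgue-almost every $A$.

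**Assumption (T).** The marginals are tied: $\tau=0$ and $\xi=0$.

The checkerboard example excluded in [4] is of this kind. Under (T), put
$$
\lambda=\sqrt\gamma\,\big\|\operatorname{diag}(\pi)^{1/2}A\operatorname{diag}(\rho)^{1/2}\big\|^2 .
$$
The value $\lambda=1$ is the spectral, or Kesten–Stigum, threshold.

## 5 Optimality

### 5.1 Accuracy and label switching

The accuracy of a classification of the rows is
$$
\mathrm{acc}(\hat{\mathbf z})=\max_P\frac1n\,\#\{i:P\hat z_i=z_i\},
$$
where $P$ ranges over the permutation matrices. The accuracy for the columns is defined likewise. A procedure is **limited by** the state $(R,C)$ if
$$
\mathrm{acc}(\hat{\mathbf z})\le\mathrm{Acc}_\pi(R)+o_{\mathbb P}(1)\quad\text{and}\quad
\mathrm{acc}(\hat{\mathbf w})\le\mathrm{Acc}_\rho(C)+o_{\mathbb P}(1).
$$

### 5.2 A barrier for distributed computation

All the impossibility results follow from one theorem. Split the cells into parts $J_1,\dots,J_T$, where $T\to\infty$ and $T\le\log n$. The partition is **regular** if, for every $t$:

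* each row and each column contains at most $2(n+d)/T$ cells of $J_t$;
* the indicator matrix of $J_t$ satisfies $\|\mathbf 1_{J_t}-T^{-1}\mathbf 1\mathbf 1^T\|\le n^{2/3}$.

If the cells are assigned independently and uniformly, the partition is regular with probability tending to one. This follows from Chernoff's bound and the norm bound recalled in Appendix A.

A **protocol** writes a string of bits, called its transcript. Each bit is a function of the previous bits and of the entries of one part, designated in advance. The protocol has **type $(K,L)$** if the parts form $K$ groups of equal size, the bits form $L$ consecutive nonempty periods, and only group $\ell\bmod K$ writes during period $\ell$. Every protocol has type $(1,1)$.

**Theorem 1 (Barrier).** *Fix $K$, $L$, $\varepsilon>0$ and states $S_1\preceq\dots\preceq S_L$, with $S_\ell=(R_\ell,C_\ell)$, such that*
$$
S_\ell\succeq\varepsilon\bar F+\frac1K\sum_{\ell'\in W(\ell)}F(S_{\ell'})\qquad(1\le\ell\le L). \tag{2}
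$$
*Consider protocols of type $(K,L)$ on regular partitions, writing at most $n^2/T^2$ bits. Every classification computed from the transcript is limited by $S_L$.*

The proof is in Appendix A. It has three ideas.

1. A short transcript says almost nothing about the product of a part of the matrix with the portion of $\mathbf w$ that is still unpredictable.
2. The likelihood of a row label is a product of $T$ factors close to one. By the first point, their quadratic variation is controlled by what is known about the columns. The transcript is then no more informative about the row than a Gaussian experiment.
3. Consequently the rows can cross the barrier (2) only after the columns have done so, and conversely. Neither can be first.

### 5.3 A fixed number of passes

**Theorem 2 (Exact accuracy in $p$ passes).** *Consider any model of Section 2 and any integer $p\ge1$.*

(i) *Every streaming algorithm with $p$ passes and $s=o(nd)$ bits is limited by $S(p)$.*

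(ii) *For every $\delta>0$, a version of Algorithm 1 with $p$ passes, $O(nd)$ operations and $O((n+d)\log n)$ bits satisfies*
$$
\liminf\mathbb E\,\mathrm{acc}(\hat{\mathbf z})\ge\mathrm{Acc}_\pi(R(p))-\delta,\qquad
\liminf\mathbb E\,\mathrm{acc}(\hat{\mathbf w})\ge\mathrm{Acc}_\rho(C(p))-\delta .
$$

The proof is in Appendix B. In particular, raising the memory from the order of $n\log n$ to any $o(nd)$ brings no gain in accuracy.

**Remark 1.** For one pass, (1) is the differential equation $S'=F(S)$ with $S(0)=0$. The state $F(0)$ of the marginals is its approximation by a single Euler step, and $F(0)\preceq S(1)$. The difference measures what the marginals lose against the best procedure of the same cost.

### 5.4 A growing number of passes

**Theorem 3 (Message passing is optimal among cheap algorithms).**

(i) *If $S\succeq F(S)+\varepsilon\bar F$ for some $\varepsilon>0$, then every cheap algorithm is limited by $S$.*

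(ii) *Assume (I) and consider the contrasts $\beta A$, $\beta>0$. For all but countably many $\beta$, every cheap algorithm is limited by the fixed point $S_\infty$ of that model.*

(iii) *Assume (T) and $\lambda<1$. Every cheap algorithm satisfies*
$$
\mathrm{acc}(\hat{\mathbf z})\le\max_k\pi_k+o_{\mathbb P}(1),\qquad \mathrm{acc}(\hat{\mathbf w})\le\max_k\rho_k+o_{\mathbb P}(1).
$$

The proof is in Appendix C. The bound in (ii) is sharp, since Theorem 2(ii) approaches it as $p$ grows. The bound in (iii) is attained without reading the data.

## 6 An example with a large gap

Take $n=d$, $a=1/2$, $g=m\ge2$, uniform proportions, and
$$
A=g\sqrt\lambda\,\big(\mathrm{Id}-g^{-1}\mathbf 1\mathbf 1^T\big),\qquad 0<\lambda<1 .
$$
Assumption (T) holds, and $\lambda$ is the quantity defined in Section 4.

**Corollary 1 (Unconditional gap).** *In this model, every cheap algorithm has accuracy at most $1/g+o_{\mathbb P}(1)$. An algorithm that stores the $nd$ entries reaches, in one pass, an accuracy of at least*
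$$
1-\frac{17\log g}{\lambda g}-o_{\mathbb P}(1).
$$

For large $g$, the first value is close to $0$ and the second is close to $1$. The order $nd$ in Theorems 2 and 3 is therefore optimal for streaming algorithms. That exhaustive search succeeds below the Kesten–Stigum threshold is well known in block models [2, 8]. The new part is the first statement.

**Remark 2.** Both bounds change arbitrarily little under a small perturbation of $A$ (Appendix C). Such gaps thus also occur under Assumption (I).

## 7 Conclusion and discussion

The marginals are the first step of the state evolution. Equation (1) describes how far this step can be improved in $p$ passes. Under the conditions of Theorem 3, the fixed point describes what remains possible with a growing number of passes. Beyond it, no initialization or acceleration helps unless the procedure ceases to be cheap.

The results have several limitations. They concern memory and access to the data, and do not exclude polynomial-time algorithms that store the matrix. The streaming statements use one random order; a row-by-row order and a new order at each pass are not covered. The statements on sum algorithms involve no order. For partly tied marginals, or under (T) with $\lambda\ge1$, Theorem 3(i) applies but is not shown to be sharp. Finally, Algorithm 1 uses the true parameter. Whether $S(p)$ can be reached while the parameter is being estimated remains open.

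## Appendix A. Proof of Theorem 1

Let $Y_t$ be the matrix equal to $Y$ on $J_t$ and to $0$ elsewhere, and let $J_t(i)=\{j:(i,j)\in J_t\}$. The letter $c$ and the symbol $O(\cdot)$ denote constants that do not depend on $n$, $T$, $t$ or the protocol. Entropy, mutual information and relative entropy are written $\mathsf H$, $\mathsf I$ and $\mathsf{KL}$.

We use the following bound [1, Corollary 3.12 and Remark 3.13]. Suppose that an $n\times d$ matrix has independent, centered, uniformly bounded entries, and that the variances in each row and each column sum to at most $\sigma^2$. Then its norm exceeds $c\sigma+x$ with probability at most $(n+d)e^{-x^2/c}$.

The absolute row and column sums of $\mathbb E[Y_t\mid\omega]$ are $O(\sqrt n/T)$. Hence
$$
\mathbb P\big(\|Y_t\|>c\sqrt{n/T}\ \big|\ \omega\big)\le n^{-10},\qquad\text{and always }\|Y_t\|_F=O(n). \tag{3}
$$
Let $\mathbb P_0$ be the law of $Y_t$ when $A=0$. Each cell contributes $O(1/n)$ to the relative entropy, so
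$$
\mathsf I(\omega;Y_t)+\mathsf{KL}\big(\mathcal L(Y_t)\,\|\,\mathbb P_0\big)=\mathbb E\,\mathsf{KL}\big(\mathcal L(Y_t\mid\omega)\,\|\,\mathbb P_0\big)=O(n/T). \tag{4}
$$

### A.1 Stopped transcripts

Let $M_b$ be the string of the first $b$ bits, and let $b_\ell$ be the index of the last bit of period $\ell$. Define the sequential predictions and their second moments:
$$
u_i^b=\mathbb E[z_i\mid z_{<i},M_b],\qquad v_j^b=\mathbb E[w_j\mid w_{<j},M_b],
$$
$$
Q_b^{\rm row}=\frac1n\sum_iu_i^b(u_i^b)^T,\qquad Q_b^{\rm col}=\frac1d\sum_jv_j^b(v_j^b)^T .
$$
For $b$ in period $\ell$, the *row barrier* and the *column barrier* are the conditions
$$
Q_b^{\rm row}\preceq\Psi_\pi(R_\ell)+\varepsilon\,\mathrm{Id},\qquad Q_b^{\rm col}\preceq\Psi_\rho(C_\ell)+\varepsilon\,\mathrm{Id}.
$$
Let $\nu^{\rm row}$ and $\nu^{\rm col}$ be the first $b\ge1$ at which they fail, or $\infty$ if there is none. Put
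$$
\nu_\ell=\min(\nu^{\rm col},b_\ell),\qquad M^{(\ell)}=M_{\nu_\ell}.
$$
The string $M^{(\ell)}$ determines its own length $\nu_\ell$. Let $\mathbf v^{(\ell)}$ be the $d\times m$ matrix with rows $v_j^{\nu_\ell-1}$. It is a function of $(\mathbf w,M^{(\ell)})$. The barriers increase with $\ell$, and $Q_0^{\rm col}=\Psi_\rho(0)$. Therefore, surely,
$$
d^{-1}(\mathbf v^{(\ell)})^T\mathbf v^{(\ell)}\preceq\Psi_\rho(C_\ell)+\varepsilon\,\mathrm{Id}. \tag{5}
$$

Once the earlier bits are specified, each bit constrains a single part. The decision to stop depends only on $\mathbf w$ and the bits already written. This gives the rectangle property of communication complexity [14]: for every string $\sigma$, there are sets $\mathcal W_\sigma$ and $\mathcal A_{t,\sigma}$ such that
$$
\{M^{(\ell)}=\sigma\}=\{\mathbf w\in\mathcal W_\sigma\}\cap\bigcap_t\{Y_t\in\mathcal A_{t,\sigma}\}. \tag{6}
$$
Thus **the $Y_t$ are independent given $(\omega,M^{(\ell)})$**. Moreover, $\mathcal A_{t,\sigma}$ depends only on the prefix of $\sigma$ that ends with the last bit written by part $t$.

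Let $\mathcal T_{\ell'}$ be the group that writes in period $\ell'$. If $\ell'\in W(\ell)$, this group is silent in periods $\ell'+1,\dots,\ell$. Hence
$$
\mathcal L(Y_t\mid\omega,M^{(\ell)})=\mathcal L(Y_t\mid\omega,M^{(\ell')})\qquad(\ell'\in W(\ell),\ t\in\mathcal T_{\ell'}). \tag{7}
$$

In the next two lemmas, $\ell$ and $t$ are arbitrary, $M=M^{(\ell)}$, and $\mathbf v=\mathbf v^{(\ell)}$ has rows $v_j$.

**Lemma 2 (One part carries little information).** *We have $\mathsf I(\omega;Y_t\mid M)=O(n/T)$ and*
$$
\sum_j\mathbb E\big|\mathbb E[w_j\mid w_{<j},M,Y_t]-v_j\big|^2=O(n/T).
$$

*Proof.* The first claim is the classical fact that public discussion does not increase mutual information [19]. By (6), $\mathbb P(M=\sigma\mid\omega,Y_t)$ is a function of $\omega$ times a function of $Y_t$. Apply this kernel to $\mathcal L(\omega)\otimes\mathcal L(Y_t)$, and call the resulting law $\mathbb P'$. Under $\mathbb P'$, the variables $\omega$ and $Y_t$ are still independent given $M$.

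Mutual information is the smallest relative entropy with respect to a product law. The chain rule therefore gives
$$
\mathsf I(\omega;Y_t\mid M)\le\mathbb E\,\mathsf{KL}\big(\mathbb P_{\omega,Y_t\mid M}\,\|\,\mathbb P'_{\omega,Y_t\mid M}\big)\le\mathsf{KL}\big(\mathbb P_{\omega,Y_t,M}\,\|\,\mathbb P'\big)=\mathsf I(\omega;Y_t),
$$
and (4) applies.

For a string $\sigma$, let $\sigma^-$ be $\sigma$ without its last bit. Let $p_\sigma$ be the probability that the full transcript starts with $\sigma^-$, and $\mu_\sigma$ the law of $\mathbf w$ given that event. The $v_j$ are the successive conditional distributions of $\mu_M$. By Pinsker's inequality and the chain rule, the sum in the lemma is at most twice
$$
\mathbb E\,\mathsf{KL}\big(\mathcal L(\mathbf w\mid M,Y_t)\,\|\,\mu_M\big)=\mathsf I(\mathbf w;Y_t\mid M)+\mathbb E\,\mathsf{KL}\big(\mathcal L(\mathbf w\mid M)\,\|\,\mu_M\big).
$$
The first term is $O(n/T)$. The density of $\mathcal L(\mathbf w\mid M=\sigma)$ with respect to $\mu_\sigma$ is at most $p_\sigma/\mathbb P(M=\sigma)$. By Jensen's inequality, the second term is at most $\log\sum_\sigma p_\sigma\le\log(2b_L)=O(\log n)$. ∎

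### A.2 The unpredictable direction is hidden

The operator norm alone would give $O(n^2/T)$ in the next lemma. The additional factor $1/T$ is the main point of the proof.

**Lemma 3 (Hidden direction).**
$$
\mathbb E\,\big\|\mathbb E[Y_t\mid\omega,M]\,(\mathbf w-\mathbf v)\big\|_F^2=O(n^2/T^2).
$$

*Proof.* It is enough to treat one column $\zeta=\zeta(\omega,M)\in[-1,1]^d$ of $\mathbf w-\mathbf v$, say the $k$-th.

Let $r=\lceil n/T\rceil$. Given $(M,Y_t)$, draw independent copies $\omega^1,\dots,\omega^r$ from $\mathcal L(\omega\mid M,Y_t)$. Each triple $(\omega^h,M,Y_t)$ has the law of $(\omega,M,Y_t)$. Let $Z$ be the $d\times r$ matrix with columns $\zeta^h=\zeta(\omega^h,M)$, and put
$$
\mathcal G=(M,\omega^1,\dots,\omega^r),\qquad \bar Y=\mathbb E[Y_t\mid\mathcal G].
$$
By Jensen's inequality and exchangeability,
$$
\mathbb E\big|\mathbb E[Y_t\mid\omega,M]\,\zeta\big|^2\le\mathbb E|\bar Y\zeta^1|^2=r^{-1}\,\mathbb E\|\bar YZ\|_F^2 . \tag{8}
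$$

*Bound on $\bar Y$.* The copies are conditionally independent, and $M$ has at most $n^2/T^2$ bits. Lemma 2 gives
$$
\mathsf I(Y_t;\mathcal G)\le\mathsf H(M)+r\,\mathsf I(\omega;Y_t\mid M)=O(n^2/T^2).
$$
Under $\mathbb P_0$ the entries are independent and centered. Apply Pinsker's inequality to each cell, then the superadditivity of relative entropy with respect to a product law, and then (4). This gives
$$
\mathbb E\|\bar Y\|_F^2\le c\,\mathbb E\,\mathsf{KL}\big(\mathcal L(Y_t\mid\mathcal G)\,\|\,\mathbb P_0\big)=O(n^2/T^2). \tag{9}
$$

*Decomposition of $Z$.* Write $Z=Z'+Z''$, where
$$
Z'_{jh}=w^h_{jk}-\mathbb E\big[w^h_{jk}\mid w^h_{<j},M,Y_t\big].
$$
By Lemma 2, $\mathbb E\|Z''\|_F^2=O(rn/T)$.

Given $(M,Y_t)$, the entries of $Z'$, read column after column, are martingale differences bounded by $1$. Let $Z'_{(i)}$ be the submatrix with rows in $J_t(i)$. Both of its dimensions are $O(n/T)$. For fixed unit vectors $f$ and $f'$, Azuma's inequality gives $\mathbb P(f^TZ'_{(i)}f'>x)\le e^{-x^2/2}$. Take a union bound over $i$ and over $1/4$-nets of the two spheres. It shows that
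$$
\max_i\|Z'_{(i)}\|^2\le cn/T
$$
outside an event of probability $O(n^{-10})$.

*Conclusion.* Row $i$ of $\bar Y$ is supported on $J_t(i)$, so
$$
\|\bar YZ\|_F\le\|\bar Y\|_F\,\max_i\|Z'_{(i)}\|+\|\bar Y\|\,\|Z''\|_F .
$$
By (3) and Jensen's inequality, $\|\bar Y\|$ is at most $c\sqrt{n/T}$ plus a variable with second moment $O(n^{-8})$. All four norms on the right are always $O(n)$, so the exceptional events contribute $o(1)$ to the second moment. With (9), we obtain $\mathbb E\|\bar YZ\|_F^2=O(n^3/T^3)$. The lemma follows from (8). ∎

### A.3 A uniform law for the quadratic variation

Fix an integer $\kappa$, on which the constants may now depend. Cut the rows into $\lfloor n/\kappa\rfloor$ blocks of $\kappa$ consecutive rows, leaving out the remainder. For a block $I$ and $\mathbf v\in[0,1]^{d\times m}$, let $y_t(I,\mathbf v)\in\mathbb R^{\kappa m}$ be obtained by stacking the rows $i\in I$ of $n^{-1/2}Y_t\mathbf v$. For a group $\mathcal T$, put
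$$
D(I,\mathbf v)=\Big\|\sum_{t\in\mathcal T}y_t(I,\mathbf v)\,y_t(I,\mathbf v)^T-\mathrm{Id}_\kappa\otimes\frac{\mathbf v^T\mathbf v}{Kn}\Big\| .
$$

**Lemma 4 (Uniform law).** $\displaystyle\mathbb E\sup_{\mathbf v}\sum_ID(I,\mathbf v)=o(n)$.

*Proof.* Condition on $\omega$ and first fix $\mathbf v$. The vectors $y_t=y_t(I,\mathbf v)$ are independent over $t$ and $I$. Their coordinates have mean $O(1/T)$ and, by Hoeffding's lemma, are sub-Gaussian with variance parameter $O(1/T)$.

*Expectation.* Up to an error $O(T^{-1}+n^{-1/2})$, the matrix $\sum_{t\in\mathcal T}\mathbb E[y_ty_t^T]$ is block diagonal, with blocks
$$
\frac1n\sum_{t\in\mathcal T}\sum_{j\in J_t(i)}v_jv_j^T\qquad(i\in I).
$$
Apply the second regularity condition to the vectors $(v_{jk}v_{jk'})_j$. On average over $i$, these blocks differ from $\mathbf v^T\mathbf v/(Kn)$ by $O(Tn^{-1/3})$. Both errors tend to zero uniformly in $\mathbf v$.

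*Fluctuations.* Let $D'(I,\mathbf v)$ be the largest absolute entry of $\sum_{t\in\mathcal T}(y_ty_t^T-\mathbb E[y_ty_t^T])$. Each entry is a sum of at most $T$ independent centered variables with sub-exponential norm $O(1/T)$. Hence $\mathbb E\exp(\sqrt T\,D')\le c$ for large $T$. By independence of the blocks,
$$
\mathbb E\exp\Big(\sqrt T\sum_ID'(I,\mathbf v)\Big)\le e^{cn}.
$$
The grid of mesh $1/T$ in $[0,1]^{d\times m}$ has $(T+1)^{dm}$ points. The expected maximum of $\sum_ID'$ over this grid is thus $O(n\log T/\sqrt T)$.

*Rounding.* If $\hat{\mathbf v}$ is the grid point nearest to $\mathbf v$, then
$$
\sum_{I,t}|y_t(I,\mathbf v)-y_t(I,\hat{\mathbf v})|^2\le\frac c{T^2}\sum_t\|Y_t\|^2,\qquad
\sum_{I,t}|y_t(I,\mathbf v)|^2\le c\sum_t\|Y_t\|^2 .
$$
By the Cauchy–Schwarz inequality, rounding changes $\sum_ID$ by at most $cT^{-1}(n+\sum_t\|Y_t\|^2)$. By (3), this has expectation $O(n/T)$. ∎

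### A.4 Comparison with a Gaussian experiment

Let $\Phi\subset\mathbb R^g$ be compact and put $\psi(u)=\max_{\phi\in\Phi}\phi\cdot u$ on the simplex. This includes $\max_ku_k$. It also includes $(f\cdot u)^2$ for a unit vector $f$, with $\Phi=\{2xf-x^2\mathbf 1:|x|\le1\}$.

**Proposition 1 (Gaussian comparison).** *Fix $\ell$ and let $\bar u_i=\mathbb E[z_i\mid z_{<i},\mathbf w,M^{(\ell)}]$. Then*
$$
\frac1n\sum_i\psi(\bar u_i)\le\mathbb E\psi(U_{R_\ell})+o_{\mathbb P}(1).
$$

*Proof.* We use limits of experiments, in the manner of Le Cam [15]. Write $M=M^{(\ell)}$. Choose a block $I$ uniformly and independently of everything else, and put $\mathcal B=(I,\mathbf w,(z_i)_{i\notin I})$. We regard $(\mathcal B,M)$ as an observation about the $\kappa$ labels $z_I$. Note that $\mathcal B$ is independent of $z_I$.

Let $\mathbb P_1$ be the law conditional on $z_i=e_1$ for all $i\in I$. This event has the fixed probability $\pi_1^\kappa$. A nonnegative variable with expectation $o(1)$ under $\mathbb P$ thus has expectation $o(1)$ under $\mathbb P_1$.

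*Step 1: likelihood ratios.* For $i\in I$, put $a_j=e_1^T\alpha w_j$ and
$$
\tilde Y_{ij}=\sqrt{a(1-a)}\,\frac{X_{ij}-a_j}{a_j(1-a_j)}=Y_{ij}+O(n^{-1/2}).
$$
Under $\mathbb P_1$ and given $\mathcal B$, these variables are independent, centered and bounded. To a value $\chi$ of $z_I$, associate $\theta=\theta(\chi)=(A^T(\chi_i-e_1))_{i\in I}\in\mathbb R^{\kappa m}$. The likelihood ratio of $(\mathcal B,X)$ under $z_I=\chi$, with respect to $\mathbb P_1$, is exactly
$$
\Lambda_\chi=\prod_{i\in I}\prod_j\big(1+n^{-1/2}\tilde Y_{ij}\,\theta_i\cdot w_j\big).
$$
Define
$$
G_t=\Big(n^{-1/2}\sum_{j\in J_t(i)}\tilde Y_{ij}w_j\Big)_{i\in I},\qquad \bar G_t=\mathbb E_1[G_t\mid\mathcal B,M].
$$

The terms in the expansion of $\Lambda_\chi$ are orthogonal. Those with at most one cell in each part add up to $\prod_t(1+\theta\cdot G_t)$. Put $\sigma_t^2=\mathbb E_1[(\theta\cdot G_t)^2\mid\mathcal B]=O(1/T)$. Every other term contains two cells of a common part, so these terms have total squared norm at most
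$$
\Big(\sum_t\sigma_t^4\Big)\exp\Big(\sum_t\sigma_t^2\Big)=O(1/T).
$$

By the conditional independence following (6), for every $\theta\in\mathbb C^{\kappa m}$,
$$
\Pi(\theta):=\prod_t(1+\theta\cdot\bar G_t)=\mathbb E_1\Big[\prod_t(1+\theta\cdot G_t)\ \Big|\ \mathcal B,M\Big].
$$
Here the dot product is bilinear. It follows that $\Pi(\theta)$ has mean one and is bounded in $L^2(\mathbb P_1)$. It also follows that the likelihood ratio $\bar\Lambda_\chi=\mathbb E_1[\Lambda_\chi\mid\mathcal B,M]$ of $(\mathcal B,M)$ differs from $\Pi(\theta(\chi))$ by $o(1)$ in $L^2(\mathbb P_1)$.

Put $\Delta=\sum_t\bar G_t$ and $\Gamma=\sum_t\bar G_t\bar G_t^T$. By Jensen's inequality, $\mathbb E_1|\Delta|^2$ and $\mathbb E_1\operatorname{tr}\Gamma$ are bounded, and $\sum_t\mathbb E_1|\bar G_t|^3=O(T^{-1/2})$. Expanding the logarithm gives
$$
\Pi(\theta)=\exp\big(\theta\cdot\Delta-\tfrac12\theta\cdot\Gamma\theta\big)+o_{\mathbb P_1}(1). \tag{10}
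$$

*Step 2: bound on $\Gamma$.* A part that has not written by the end of period $\ell$ has $\bar G_t=0$. Any other part belongs to $\mathcal T_{\ell'}$ for exactly one $\ell'\in W(\ell)$. For such a part, put $y_t=y_t(I,\mathbf v^{(\ell')})$ and $\bar y_t=\mathbb E_1[y_t\mid\mathcal B,M]$.

Up to a term that is surely $O(1/T)$, the vector $G_t-y_t$ stacks the rows $i\in I$ of $n^{-1/2}Y_t(\mathbf w-\mathbf v^{(\ell')})$. Apply (7) and Lemma 3 for $\ell'$, and average over $I$. This gives
$$
\sum_t\mathbb E_1|\bar G_t-\bar y_t|^2=T\cdot O(T^{-2})=o(1).
$$
Hence $\Gamma=\sum_t\bar y_t\bar y_t^T+o_{\mathbb P_1}(1)$, by the Cauchy–Schwarz inequality. Also $\bar y_t\bar y_t^T\preceq\mathbb E_1[y_ty_t^T\mid\mathcal B,M]$. Lemma 4, applied to each group, and (5) now give
$$
\Gamma\preceq\Gamma_*+o_{\mathbb P_1}(1)\,\mathrm{Id},\qquad
\Gamma_*=\mathrm{Id}_\kappa\otimes Q_*,\qquad
Q_*=\gamma\varepsilon\,\mathrm{Id}+\frac\gamma K\sum_{\ell'\in W(\ell)}\Psi_\rho(C_{\ell'}).
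$$
By (2), the matrix $R_*=AQ_*A^T$ satisfies $R_*\preceq R_\ell$.

*Step 3: completion to a Gaussian experiment.* Take any subsequence along which $(\Delta,\Gamma)$ converges in law, and keep the same letters for the limit. Then $0\preceq\Gamma\preceq\Gamma_*$. By (10) and uniform integrability,
$$
\mathbb E\exp\big(\theta\cdot\Delta-\tfrac12\theta\cdot\Gamma\theta\big)=1\qquad\text{for all }\theta\in\mathbb C^{\kappa m}.
$$
Let $\Delta'=\Delta+(\Gamma_*-\Gamma)^{1/2}N$, where $N$ is an independent standard Gaussian vector. For imaginary $\theta$, the last identity says that $\Delta'$ has the characteristic function of $\mathcal N(0,\Gamma_*)$. For real $\theta$,
$$
\exp\big(\theta\cdot\Delta-\tfrac12\theta\cdot\Gamma\theta\big)=\mathbb E\big[\exp\big(\theta\cdot\Delta'-\tfrac12\theta\cdot\Gamma_*\theta\big)\ \big|\ \Delta,\Gamma\big].
$$

For $\theta=\theta(\chi)$, call $\Lambda'_\chi$ the variable inside this expectation. These are the likelihood ratios of independent observations $\Delta'_i\sim\mathcal N(Q_*A^T(z_i-e_1),Q_*)$. The statistic $A\Delta'_i+R_*e_1$ is sufficient and has law $\mathcal N(R_*z_i,R_*)$. So the $\Lambda'_\chi$ are the likelihood ratios of $\kappa$ independent Gaussian experiments $R_*$.

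Their law does not depend on the subsequence. By Jensen's inequality and uniform integrability, every convex Lipschitz function $\mathcal V$ satisfies
$$
\limsup_n\ \mathbb E_1\mathcal V\big((\bar\Lambda_\chi)_\chi\big)\le\mathbb E\,\mathcal V\big((\Lambda'_\chi)_\chi\big). \tag{11}
$$

*Step 4: a prediction problem.* A *strategy* chooses, for each $i\in I$ in turn, a vector $\phi_i\in\Phi$ as a function of the earlier labels of the block. Its gain is
$$
\Big(\frac1\kappa\sum_{i\in I}\phi_i\cdot z_i-\mathbb E\psi(U_{R_*})\Big)^+ .
$$
Let $\mathcal V((x_\chi)_\chi)$ be the supremum over strategies of $\sum_\chi\mathbb P(z_I=\chi)\,x_\chi\,\mathrm{gain}(\chi)$. This function is convex and Lipschitz. The two expectations in (11) are then the best expected gains when the strategy is selected after seeing, respectively, $(\mathcal B,M)$ and the Gaussian observations.

Given the Gaussian observations, the labels are independent, with posteriors $U_i$ that are independent copies of $U_{R_*}$. For any strategy,
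$$
\sum_{i\in I}\phi_i\cdot z_i\le\sum_{i\in I}\phi_i\cdot(z_i-U_i)+\sum_{i\in I}\psi(U_i).
$$
The first sum on the right is a martingale with bounded increments. The second has independent bounded terms. The right side of (11) is therefore at most $c_\Phi/\sqrt\kappa$, where $c_\Phi$ depends only on $\Phi$.

Now choose $\phi_i\in\Phi$ with $\phi_i\cdot\bar u_i=\psi(\bar u_i)$, as a function of $(z_{<i},\mathbf w,M)$. On each block, this is a strategy selected from $(\mathcal B,M)$. Averaging over the blocks, we get
$$
\limsup_n\ \mathbb E\Big(\frac1n\sum_i\phi_i\cdot z_i-\mathbb E\psi(U_{R_*})\Big)^+\le\frac{c_\Phi}{\sqrt\kappa}.
$$
The left side does not depend on $\kappa$, so it is zero. Finally, $\sum_i\phi_i\cdot(z_i-\bar u_i)$ is a martingale of order $\sqrt n$, and $\mathbb E\psi(U_{R_*})\le\mathbb E\psi(U_{R_\ell})$ by Lemma 1. ∎

### A.5 End of the proof

Fix $\ell$ and $\psi$. For each $b$, choose $\phi_i^b\in\Phi$, a function of $(z_{<i},M_b)$, with $\phi_i^b\cdot u_i^b=\psi(u_i^b)$. Consider
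$$
\sum_i\phi_i^b\cdot(z_i-u_i^b)\qquad\text{and}\qquad\mathbf 1_{\{b\le\nu_\ell\}}\sum_i\phi_i^b\cdot(z_i-\bar u_i).
$$
These are martingales with bounded increments, for the filtrations generated by $(z_{\le i},M_b)$ and by $(z_{\le i},\mathbf w,M^{(\ell)})$ respectively. There are at most $n^2$ values of $b$. By Azuma's inequality, with probability tending to one, both sums are at most $n^{2/3}$ in absolute value for all $b$.

Since $\phi_i^b\cdot\bar u_i\le\psi(\bar u_i)$, Proposition 1 gives
$$
\max_{b\le\nu_\ell}\frac1n\sum_i\psi(u_i^b)\le\mathbb E\psi(U_{R_\ell})+o_{\mathbb P}(1). \tag{12}
$$

Apply (12) to $\psi(u)=(f\cdot u)^2$, for every $\ell\le L$ and every $f$ in a sufficiently fine finite net of the unit sphere. With probability tending to one, the row barrier then holds at every $b\le\min(\nu^{\rm col},b_L)$. On that event,
$$
\nu^{\rm row}<\infty\ \Longrightarrow\ \nu^{\rm col}<\nu^{\rm row}.
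$$
The whole argument also applies with rows and columns exchanged, the limit $\gamma$ of $d/n$ being replaced by $n/n=1$. So, with probability tending to one, $\nu^{\rm col}<\infty$ implies $\nu^{\rm row}<\nu^{\rm col}$. The two implications force $\nu^{\rm row}=\nu^{\rm col}=\infty$.

Thus $\nu_L=b_L$ with probability tending to one. Let $\hat{\mathbf z}$ be a function of $M_{b_L}$. For each of the finitely many permutation matrices $P$, the same martingale bound gives
$$
\frac1n\sum_i(P\hat z_i)\cdot z_i=\frac1n\sum_i(P\hat z_i)\cdot u_i^{b_L}+o_{\mathbb P}(1).
$$
By (12) with $\psi(u)=\max_ku_k$, this is at most $\mathrm{Acc}_\pi(R_L)+o_{\mathbb P}(1)$. The columns are treated in the same way. ∎

## Appendix B. Proofs of Lemma 1 and Theorem 2

### B.1 Proof of Lemma 1

(a) Let $R\preceq R'$. Observe the same label through conditionally independent experiments $R$ and $R'-R$. The sum of the two observations is sufficient and is an observation from the experiment $R'$. So $U_R$ is a conditional expectation of $U_{R'}$, and Jensen's inequality gives the monotonicity. Taking $\psi(u)=(f\cdot u)^2$ shows that $\Psi_\pi$ and $F$ are nondecreasing. Since $|U_R|\le1$, we have $\Psi_\pi\preceq\mathrm{Id}$ and $F\preceq\bar F$.

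Given $z=e_k$, the posterior is a fixed smooth function, with bounded derivatives, of a Gaussian vector with mean $Re_k-\frac12(R_{k'k'})_{k'}$ and covariance $R$. This gives the continuity of $\mathrm{Acc}_\pi$. By Gaussian interpolation, the expectation of a function with two bounded derivatives is Lipschitz in the mean and the covariance. Hence $F$ is Lipschitz.

(b) For later use, let $\eta\ge0$ and consider
$$
S^\eta(x)=\eta\,(\mathrm{Id},\mathrm{Id})+\int_{\max(x-1,0)}^xF\big(S^\eta(x')\big)\,dx'. \tag{13}
$$
Picard iteration from $0$ converges locally uniformly, since $F$ is Lipschitz. Gronwall's lemma gives uniqueness, and shows that $S^\eta(x)\to S(x)$ as $\eta\to0$. Each iterate is nondecreasing in $x$, because $F$ is nonnegative and nondecreasing. So is the solution.

For $\eta=0$, each iterate lies below every fixed point of $F$. The solution is bounded and nondecreasing, and its limit is a fixed point by (1). This limit is therefore the smallest fixed point. ∎

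### B.2 Proof of Theorem 2(i)

Fix $\eta>0$. Put $L=pK$ and $S_\ell=S^\eta(\ell/K)$. By monotonicity, the sum $K^{-1}\sum_{\ell'\in W(\ell)}F(S_{\ell'})$ exceeds the integral in (13) at $x=\ell/K$ by at most $\bar F/K$. So (2) holds once $K$ and $\varepsilon$ satisfy $(\varepsilon+1/K)\bar F\preceq\eta\,(\mathrm{Id},\mathrm{Id})$.

We may assume $s\ge1$. Choose a multiple $T$ of $K$ with $T\to\infty$, $T\le\log n$ and $psT^3\le n^2$. Generate the order of the stream from independent uniform arrival times in $[0,1]$. Let $J_t$ be the set of cells arriving in $((t-1)/T,t/T]$. This partition is regular with probability tending to one.

Condition on the arrival times and on the random bits of the algorithm, which are independent of $(\omega,X)$. Write down the memory each time the algorithm finishes reading a part. This is a protocol of type $(K,pK)$ with $psT\le n^2/T^2$ bits, and the output is a function of its transcript.

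Theorem 1 holds for every sequence of such protocols, hence uniformly over the conditioning. The algorithm is thus limited by $S^\eta(p)$. Let $\eta\to0$. ∎

### B.3 Proof of Theorem 2(ii)

The segments of the cells are independent and uniform on $\{1,\dots,K\}$. Suppose first that step $\ell$ uses arbitrary polynomial maps $u^\ell$ and $v^\ell$. We find the limiting law of the sums $h^\ell_i$ by a tree expansion, as in [3].

For a segment $t$, put $y_{ij}^t=n^{-1/2}Y_{ij}$ if the cell $(i,j)$ belongs to $t$, and $y^t_{ij}=0$ otherwise. Given the labels, different cells are independent, and
$$
\mathbb E\,y_{ij}^t=\frac{z_i^TAw_j}{Kn},\qquad\mathbb E(y_{ij}^t)^2=\frac{1+o(1)}{Kn},\qquad|y_{ij}^t|=O(n^{-1/2}),\qquad y_{ij}^ty_{ij}^{t'}=0\quad(t\ne t'). \tag{14}
$$

*Comparison with a tree.* In the *tree model*, the root is a row, each row has $d$ columns as children, and each column has $n$ rows as children. Labels are independent, and each edge carries its own cell. The recursion of Algorithm 1 is run from children to parents.

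Fix the label of a row, taken as the root. In either model, a mixed moment of its sums $h^\ell$ is the same finite linear combination of expressions
$$
\sum_\varphi\mathbb E\prod_{e\in\mathcal F}y^{t(e)}_{\varphi(e)} .
$$
Here $\mathcal F$ is a finite rooted tree. Its edges carry segments $t(e)$, and an edge and its parent edge carry different segments, by the definition of $W^-$. In the matrix model, $\varphi$ ranges over the root-preserving homomorphisms into the complete bipartite graph. In the tree model, it ranges over the root-preserving maps that send children to children.

Group the maps according to the vertices that they identify. By (14), a pattern whose image has $n_v$ non-root vertices and $n_e$ edges contributes $O(n^{n_v-n_e})$. The image is connected, so only images that are trees contribute in the limit.

In a nonzero term, an edge and its parent edge are never sent to the same cell. If the image is a tree, $\varphi$ must then send children to children. These are exactly the patterns of the tree model. Each has the same expectation in the two models, and the numbers of corresponding maps agree up to a factor $1+o(1)$. The moments in the two models thus differ by $o(1)$.

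*Limit in the tree model.* We argue by induction on $\ell$. Given the root label $z$, the vector $(h^{\ell'})_{\ell'\in W(\ell)}$ is a sum of $d$ independent identically distributed terms. The moments of the children's sums are bounded, by induction. By (14), the cumulants of order at least three tend to zero, and so do the covariances between different $\ell'\in W(\ell)$.

The moments therefore converge to those of independent Gaussian vectors. The limit of $h^\ell$ has
$$
\text{mean }\ \frac\gamma K\,A\,\mathbb E[Vw^T]\,A^Tz,\qquad\text{covariance }\ \frac\gamma K\,A\,\mathbb E[VV^T]\,A^T, \tag{15}
$$
where $V=v^\ell(\check H^\ell)$ is evaluated under the limiting law of a column with label $w$. The columns satisfy the symmetric statement. Gaussian laws are determined by their moments, so these are also limits in distribution in the matrix model.

*Choice of the polynomials.* If the exact posterior maps are inserted in recursion (15), then $\mathbb E[Vw^T]=\mathbb E[VV^T]=\Psi_\rho(\tilde C_\ell)$. The recursion then gives $H^\ell\sim\mathcal N(\tilde R_\ell z,\tilde R_\ell)$, and likewise for the columns. Call these laws *ideal*.

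We claim that polynomials can bring all the means and covariances up to step $\ell$ arbitrarily close to the ideal ones. Polynomials are dense in $L^2$ of a finite Gaussian mixture. So first choose $u^\ell$ and $v^\ell$ close to the posterior maps in $L^2$ of the ideal laws. For these fixed polynomials, (15) is continuous in the means and covariances of the earlier steps. The claim follows by applying the induction hypothesis with a small enough tolerance.

*Final step.* With $\ell=pK+1$, draw the class $k$ with probability proportional to the $N$-th power of $u_{\tilde R_\ell}(H_i^\ell)_k$. This rule is continuous in $H_i^\ell$. Under the ideal law, its probability of success tends to $\mathrm{Acc}_\pi(\tilde R_\ell)$ as $N\to\infty$. The discrete Gronwall lemma gives $\tilde S_{pK+1}=S(p)+O(1/K)$. It remains to choose $K$, then $N$, then the polynomials. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

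### C.1 Proof of Theorem 3

(i) The hypothesis is (2) with $K=L=1$. For a streaming algorithm, use the protocol of Section B.2. It only requires $psT^3\le n^2$, which is compatible with $T\to\infty$ when $ps=o(nd)$.

For a sum algorithm, fix its random bits and any regular partition. Each query is a function of the earlier answers. It is answered by letting every part write its partial sum, on $O(\log n)$ bits. The transcript has $O(Tq\log n)$ bits, which is at most $n^2/T^2$ if $T\to\infty$ slowly enough. Theorem 1 applies in both cases.

(ii) Replacing $A$ by $\beta A$ multiplies $F$ and $\bar F$ by $\beta^2$. The smallest fixed point $S_\infty(\beta)$ is nondecreasing in $\beta$, hence continuous outside a countable set. Let $\beta$ be a point of continuity, let $\beta'>\beta$, and put $S'=(R',C')=S_\infty(\beta')$.

We have $R'\succeq x\tau\tau^T$ with $x=\gamma\beta'^2>0$. In the experiment $x\tau\tau^T$, the posterior is proportional to $(\pi_k\exp(\tau_ky-x\tau_k^2/2))_k$, where $y$ has a positive density on $\mathbb R$. Under (I), these functions of $y$ are linearly independent. So $\Psi_\pi(R')\succeq\Psi_\pi(x\tau\tau^T)$ is positive definite. The same holds for $\Psi_\rho(C')$.

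It follows that $F(S')\succeq\varepsilon'\bar F$ for some $\varepsilon'>0$. Therefore
$$
S'=\beta'^2F(S')\succeq\beta^2F(S')+(\beta'^2-\beta^2)\,\varepsilon'\bar F .
$$
By (i), cheap algorithms for the contrast $\beta A$ are limited by $S'$. Let $\beta'\downarrow\beta$.

(iii) Put $D_\pi=\operatorname{diag}(\pi)-\pi\pi^T$. As $\eta\to0$, we have $U_{\eta R}=\pi+\sqrt\eta\,D_\pi R^{1/2}N+O(\eta)$ in $L^2$, with $N$ standard Gaussian. Since $\mathbb E\,U_{\eta R}=\pi$,
$$
\Psi_\pi(\eta R)=\pi\pi^T+\eta\,D_\pi RD_\pi+o(\eta).
$$
Take $S_0=(\sqrt\gamma\operatorname{diag}(\pi)^{-1},\operatorname{diag}(\rho)^{-1})$. Use (T), the identity $D_\pi\operatorname{diag}(\pi)^{-1}D_\pi=D_\pi$, and its analogue for $\rho$. They give
$$
F(\eta S_0)=\eta\,\big(\gamma A\operatorname{diag}(\rho)A^T,\ \sqrt\gamma\,A^T\operatorname{diag}(\pi)A\big)+o(\eta)\preceq(\lambda+o(1))\,\eta S_0 .
$$
For $\lambda<1$ and small $\eta$, the difference $\eta S_0-F(\eta S_0)$ is positive definite. So (i) applies to $\eta S_0$. Let $\eta\to0$ and use $\mathrm{Acc}_\pi(0)=\max_k\pi_k$. ∎

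### C.2 Proof of Corollary 1 and Remark 2

The first statement is Theorem 3(iii).

For the second, put $\Theta=n^{-1/2}\mathbf zA\mathbf w^T$. Let $\hat\Theta=n^{-1/2}\hat{\mathbf z}A\hat{\mathbf w}^T$ minimize $\|Y-\hat\Theta\|_F$ over the labelings whose class sizes are all within $n^{2/3}$ of $n/g$. The true labeling is admissible with probability tending to one.

Here $Y_{ij}=\pm1$. By Hoeffding's inequality, a candidate $\Theta'$ fits at least as well as $\Theta$ with probability at most $\exp(-\|\Theta'-\Theta\|_F^2/8)$. There are at most $g^{2n}$ candidates. So, with probability tending to one,
$$
\|\hat\Theta-\Theta\|_F^2\le17\,n\log g .
$$
A cell at which exactly one of the equalities $z_i=w_j$ and $\hat z_i=\hat w_j$ holds contributes $\lambda g^2/n$ to the left side. The number of cells at which both hold is therefore at least
$$
\frac{n^2}g\Big(1-\frac{17\log g}{\lambda g}\Big)-o(n^2).
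$$

This number is the scalar product of the confusion matrices $\mathbf z^T\hat{\mathbf z}$ and $\mathbf w^T\hat{\mathbf w}$. The matrix $(g/n)\,\mathbf w^T\hat{\mathbf w}$ is within $o(1)$ of a doubly stochastic matrix, which by Birkhoff's theorem is an average of permutation matrices. The scalar product is thus at most $(n^2/g)\,\mathrm{acc}(\hat{\mathbf z})+o(n^2)$. This proves the bound for the rows, and the columns are symmetric.

For Remark 2, the positive definiteness of $\eta S_0-F(\eta S_0)$, for a fixed small $\eta$, persists under small changes of $A$. Moreover, changing each entry of $A$ by at most $\delta$ moves every candidate $\Theta'$ by at most $\delta\sqrt n$ in Frobenius norm. The argument above then holds with $17\log g$ replaced by $(\sqrt{17\log g}+2\delta)^2$. ∎
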